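# Sticky Brownian Rounding and the Optimal Approximation of Boolean Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sticky Brownian rounding turns the solution of a semidefinite program (SDP) into an assignment by running a correlated Brownian motion in the cube and freezing each coordinate at the boundary. Abbasi-Zadeh, Bansal, Guruganesh, Nikolov, Schwartz and Singh proposed it as a route to optimal approximation algorithms for constraint satisfaction problems (CSPs). Eldan and Naor confirmed this for Max-Cut by slowing the walk down near the boundary.

In this work we settle the question for Boolean CSPs in general. After a random projection of the SDP vectors, the best of constantly many runs of the basic walk comes within any fixed $\varepsilon$ of Raghavendra's optimal ratio, for every Boolean CSP. One run suffices if a random drift, independent of the instance, is added to the noise. We also show that slowdown cannot take the place of either device. There are CSPs on which every slowdown loses an arbitrarily large factor, even if the speeds depend on the whole instance and the whole history of the walk.

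## 1 Introduction

Since the work of Goemans and Williamson [7], the strongest approximation algorithms for CSPs have been obtained by rounding an SDP relaxation. Raghavendra [16] showed that, under the Unique Games Conjecture, no polynomial time algorithm beats the integrality ratio of one such relaxation, the *basic SDP*. A proof of the conjecture has recently been announced [14]. Raghavendra and Steurer [17] gave a rounding that comes within $\varepsilon$ of this ratio for every CSP. It merges variables whose projected vectors are close, and then tries all assignments of the merged instance.

Abbasi-Zadeh et al. [1] introduced a rounding of a different kind. Each variable performs a Brownian motion in $[-1,1]$ until it reaches an endpoint, and the motions are correlated according to the SDP solution. They obtained the ratio $0.861$ for Max-Cut, and found numerically that it improves when the walk is slowed down near the boundary. They suggested that variants of the method could be optimal for Max-Cut and for other CSPs. Eldan and Naor [6] then found a slowdown that attains the Goemans–Williamson ratio exactly.

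This leaves two questions. Can Brownian rounding be optimal for *every* Boolean CSP? If so, is a well chosen slowdown enough?

### 1.1 Our Results and Techniques

We answer the first question positively and the second negatively. The value of an assignment is its average payoff, a number in $[0,1]$. Call a pair $(\alpha,\beta)$ with $\alpha\ge0$ *valid* for a CSP $\Lambda$ if $\mathrm{OPT}\ge\alpha\cdot\mathrm{SDP}-\beta$ on all instances. The integrality ratio $\alpha(\Lambda)$ is the largest $\alpha$ for which $(\alpha,0)$ is valid.

**Sticky Brownian Motion.** Our main result concerns the basic algorithm of [1], which starts at the origin and moves at constant speed.

**Theorem 1.** *Let $(\alpha,\beta)$ be valid for a Boolean CSP $\Lambda$, and let $\varepsilon>0$. There are constants $C$ and $D$ such that, for every instance and every SDP solution of value $s$ with vectors in $\mathbb R^r$:*

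1. *The basic Sticky Brownian rounding has value at least $\alpha s-\beta-\varepsilon$ with probability at least $e^{-Cr}$.*
2. *If the vectors are first mapped to $\mathbb R^D$ by a Gaussian matrix and normalized, it has this value with probability at least $e^{-CD}$.*

*In particular, the best of constantly many runs of the second algorithm is an $(\alpha(\Lambda)-\varepsilon)$-approximation.*

The walk never looks at the payoffs, which are used only to select the best run. For comparison, repeating hyperplane rounding gains nothing on a rotation invariant instance, where all hyperplanes are equally good.

**Adding a drift.** We derive Theorem 1 from a guarantee for a single run, which holds constraint by constraint.

**Theorem 2.** *In the setting of Theorem 1, there is a random piecewise linear path $h$ such that the sticky walk driven by $B_t+h(t)$, in place of the Brownian motion $B_t$, gives each constraint of SDP value $s$ an expected payoff of at least $\alpha s-\beta-\varepsilon$. The law of $h$ depends on the input only through the dimension $r$ and the reference vector $v_0$.*

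**Slowdown.** We consider two broad generalizations of the slowdown in [1, 6], defined in Section 3.1. In both, the starting point of a variable is any randomized function of its bias (its mean in the SDP solution).

- In an *adaptive slowdown*, the speeds are nonnegative and otherwise arbitrary. They may depend on the instance and on the past of all coordinates, with no limit on computation.
- In a *Markov diffusion*, each coordinate has a drift and a speed of either sign. These may depend on its bias, its current position and the time.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold.*

1. *For every $\varepsilon>0$ there is a Boolean CSP, with payoffs in $\{0,\frac12,1\}$, for which the repeated walk of Theorem 1 achieves value $c$ on all satisfiable instances. Yet every adaptive slowdown and every Markov diffusion has expected value at most $\varepsilon$ on some satisfiable instance with an optimal SDP solution.*
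2. *There is a Boolean CSP $\Lambda$ for which all these algorithms have approximation ratio at most $\alpha(\Lambda)-c$.*

The table summarizes our results.

| Variant of the walk | Optimal for all Boolean CSPs? | Reference |
|---|---|---|
| Basic walk, projected and repeated | yes | Theorem 1 |
| Random drift added to the noise | yes | Theorem 2 |
| Nonnegative speeds, with memory | no | Theorem 3 |
| Signed speeds, without memory | no | Theorem 3 |
| Signed speeds, with memory | yes | Section 4.1 |

**Remark.** Our bound on $C$ is $\exp(\mathrm{poly}(1/\varepsilon))$. The number of runs is therefore doubly exponential in $1/\varepsilon$, like the running time in [17], and we obtain no new numerical ratios. The CSPs in Theorem 3 have large arity and three-valued payoffs. We do not know an example with $0/1$ predicates. As in [1], a rounding is judged on the worst optimal SDP solution it may be given.

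### 1.2 Overview

#### 1.2.1 Overview of the Analysis for General CSPs

A variable with unit vector $u$ freezes when $|u\cdot B_t|$ first reaches $1$. Suppose that the path leaves the unit ball by a small amount in one direction and then returns. This freezes a small cap of vectors to $+1$ and the opposite cap to $-1$, and leaves all other variables free. A sequence of such excursions can paint the sphere with any prescribed odd coloring.

By the argument of [17], an optimal rounding is a coloring of a projection of constant dimension, so constantly many excursions suffice. A drift that makes them quickly leaves the noise no time to interfere. This proves Theorem 2. The drift has energy $O(r)$, so the undisturbed Brownian motion does as well with probability $e^{-O(r)}$. This proves Theorem 1.

#### 1.2.2 Overview of the Analysis for Slowdown

Each of the two classes obeys a restriction that general roundings do not. Nonnegative speeds cannot turn a negative covariance into a positive one. Solutions of a one-dimensional diffusion equation cannot cross, and we deduce that their outcome is nearly uncorrelated with any rapidly oscillating function of a Gaussian projection.

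Each restriction gives one configuration of vectors on which a simple rounding beats the whole class. The difficulty is that an algorithm for a CSP must do well on *all* configurations. We therefore attach parity checks that pin down the configuration. If the SDP solution departs from the intended one, the parity checks can be rounded with an advantage. Otherwise the simple rounding applies.

### 1.3 Related Work

The closest earlier results are those of Eldan and Naor [6]. Besides their theorem on Max-Cut, they state that pairs of discrete-time walks, with nonlinear and history-dependent steps, attain the Grothendieck constant. Naor and Regev [13] had shown this for projection schemes. Chang and Newman [5] used Brownian motion to round SDPs over large domains. Threshold roundings give the best known ratios for Max-2SAT and Max-DiCut [10, 4].

Our Lemma 1 is the merging argument of [17], combined with the minimax principle in the usual way (see [9, 3]). We include a proof because we need it in a specific form.

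Brakensiek, Huang, Potechin and Zwick [3] found numerical evidence that non-monotone rounding functions are best for Max-NAE-SAT. Our rounding of parity checks follows an idea of Hast [8]. Designing a constraint so as to control its SDP configurations is in the spirit of Potechin [15], who builds on [9]. The non-crossing property in Section 3.4 is a continuous form of the one that defines the monotone branching programs of Meka and Zuckerman [11]. For standard facts of stochastic calculus we refer to [18].

## 2 Brownian Rounding for Boolean CSPs via Peeling

### 2.1 SDP Relaxation and Rounding Algorithm

A Boolean CSP $\Lambda$ is a finite set of payoff functions $P:\{\pm1\}^j\to[0,1]$ of arity $j\le k$. A constraint applies a payoff to a tuple of variables, which need not be distinct. If the CSP is *signed*, the variables may also be negated. An instance is a finitely supported probability distribution on constraints.

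A solution of the basic SDP consists of unit vectors $v_0,\dots,v_n\in\mathbb R^r$ and, for each constraint, a distribution $\nu$ on assignments to its variables. With $x_0=1$, we require
$$\mathbb E_\nu[x_ix_j]=v_i\cdot v_j\tag{1}$$
whenever $i$ and $j$ are $0$ or variables of the constraint. The SDP value of the constraint is its expected payoff under $\nu$. We call $b_i=v_i\cdot v_0$ the *bias* of variable $i$, and write $w_i=v_i-b_iv_0$.

For a signed CSP let $u_i=v_i$. For an unsigned CSP let $u_i=(v_i,1)/\sqrt2$, so that opposite vectors are not forced to receive opposite values. Let $B$ be a standard Brownian motion. The *basic Sticky Brownian rounding* sets $x_i$ to the first of the values $\pm1$ that $u_i\cdot B_t$ reaches.

**Remark.** We analyze the continuous process. Each coordinate is a standard Brownian motion, so observing it on a long and fine time grid changes its outcome with arbitrarily small probability. By Markov's inequality, a grid independent of $n$ suffices for part 2 of Theorem 1.

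### 2.2 Analysis of the Algorithm

Fix a valid pair $(\alpha,\beta)$ and a small $\delta>0$. In this section and the appendix, constants in $O(\cdot)$ depend only on $k$ and $\alpha$. A *$\delta$-configuration* is a constraint, together with a distribution $\nu$ and unit vectors that satisfy (1) up to error $\delta$. Its value is its expected payoff under $\nu$. Theorems 1 and 2 will follow from the next statement.

**Proposition 1.** *There is a random piecewise linear path $h$, whose law depends only on $\Lambda,\alpha,\beta,\delta,r$ and $v_0$, with the following properties. The walk driven by $B+h$ gives every $\delta$-configuration of value $s$ an expected payoff of at least $\alpha s-\beta-O(\delta)$. Moreover,*
$$\mathbb E\int_0^\infty|h'(t)|^2\,dt\le C_0r,\qquad C_0=\exp(\mathrm{poly}(1/\delta)).$$

We first describe the coloring that the walk will reproduce. Let $d=\lceil\delta^{-3}\rceil$, and let $G$ be a $d\times r$ matrix with independent $N(0,1/d)$ entries. Define $A:\mathbb R^r\to\mathbb R^{d+1}$ by
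$$Av=\big(v\cdot v_0,\ G(v-(v\cdot v_0)v_0)\big).$$
For unit vectors $v,v'$, the product $Av\cdot Av'$ has mean $v\cdot v'$ and variance at most $2/d$. For a given configuration, let $\mathcal G$ be the event that $A$ changes all its inner products, including squared norms, by at most $\delta$. Chebyshev's inequality gives $\Pr[\mathcal G]=1-O(\delta)$.

Let $\Delta=\delta/\sqrt{d+1}$, and let $\lambda$ be uniform in $[1,1+\delta]$. Let $\pi(z)$ be the point of $\Delta\mathbb Z^{d+1}$ nearest to $\lambda z$, with ties broken toward zero. Let $\mathcal N$ be the set of lattice points with norm in $[\frac12,2]$. A *coloring* is a map $\chi:\mathcal N\to\{\pm1\}$, required to be odd if the CSP is signed. The proofs of the next two lemmas are in the appendix.

**Lemma 1.** *There is a random coloring $\chi$, independent of $G$ and $\lambda$, with the following property. For every $\delta$-configuration of value $s$, the payoff of the assignment $x_i=\chi(\pi(Av_i))$, counted as zero outside $\mathcal G$, has expectation at least $\alpha s-\beta-O(\delta)$.*

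**Lemma 2.** *Let $\zeta=\delta^2\Delta/(d+1)$. For every $z$, the map $\pi$ is constant on the ball of radius $\zeta$ around $z$ with probability $1-O(\delta)$.*

### 2.3 Peeling a Ball

The next lemma is the geometric core of the proof. It says that the sticky rule, driven along a suitable curve, computes any odd function up to a small shift of its argument.

**Lemma 3.** *Let $F:\mathbb R^m\setminus\{0\}\to\{\pm1\}$ be odd. Let $R\ge2$, $0<\zeta<1$ and $\eta=\zeta^2/(8R^2)$. There is a piecewise linear curve $\gamma:[0,1]\to\mathbb R^m$, with $\gamma(0)=\gamma(1)=0$ and $\int|\gamma'|^2\le(R/\zeta)^{O(m)}$, such that the following holds.*

*If $1/R\le|z|\le R$ and $e:[0,1]\to[-\eta,\eta]$ is continuous, then $\gamma(t)\cdot z+e(t)$ reaches $\{\pm1\}$. The first value it reaches equals $F(z')$ for some $z'$ with $|z'-z|\le\zeta$.*

*Proof.* Let $U$ be a $\sqrt{2\eta}$-net of the unit sphere, of size $(R/\zeta)^{O(m)}$. Then every $z$ has some $u\in U$ with $u\cdot z\ge(1-\eta)|z|$. Let $\rho_j=R(1-\eta)^j$, and let $J$ be least with $\rho_{J+1}\le1/R$. Put $a=(1+\eta)/(1-\eta)^2$.

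The curve has stages $j=0,\dots,J$. In stage $j$, for each $u\in U$ in turn, it goes straight from $0$ to the point
$$F(\rho_ju)\,\frac{a}{\rho_j}\,u$$
and back. We traverse it at constant speed, so $\int|\gamma'|^2$ is the square of its length. The length is $O((J+1)|U|R)$ and $J=O(\eta^{-1}\log R)$, which gives the stated bound.

If $|z|\ge\rho_{j+1}$, then $|\gamma\cdot z|\ge a(1-\eta)^2=1+\eta$ at some time in stage $j$. So the first hit occurs by the end of that stage. Thus a hit always occurs, and if the first hit is in stage $j$, then $|z|\le\rho_j$.

Suppose that the first hit has value $\sigma$ and occurs during the excursion for $u$ in stage $j$. Let $z'=\sigma F(\rho_ju)\rho_ju$. Since $F$ is odd, $F(z')=\sigma$. At the hitting time $\sigma\gamma(t)\cdot z\ge1-\eta$, and so
$$z'\cdot z\ge\frac{1-\eta}{a}\rho_j^2\ge(1-4\eta)\rho_j^2.$$
As $|z|\le|z'|=\rho_j$, we get $|z-z'|^2\le8\eta\rho_j^2\le\zeta^2$. ∎

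*Proof of Proposition 1.* Sample $\chi$, $\lambda$ and $G$ independently of $B$. We define a linear map $M$ and an odd function $F$.

- In the signed case, let $M=A$. Let $F(z)=\chi(\pi(z))$ whenever $\pi(z)\in\mathcal N$.
- In the unsigned case, let $M(v,y)=\sqrt2(Av,y)$, so that $Mu_i=(Av_i,1)$. Let $F(z,y)=\chi(\pi(z))$ whenever $\pi(z)\in\mathcal N$ and $y>0$.

In both cases, extend $F$ to an odd function in any fixed way. Let $\gamma$ and $\eta$ be given by Lemma 3, with $R=3$ and with $\zeta$ from Lemma 2. Put $\tau=\delta\eta^2$, and define
$$h(t)=M^{\mathsf T}\gamma(t/\tau)\quad\text{for }t\le\tau,\qquad h(t)=0\quad\text{for }t>\tau.$$

At time $\tau t$, an unfrozen coordinate $i$ is at $\gamma(t)\cdot Mu_i+u_i\cdot B_{\tau t}$. By Doob's inequality, the second term stays in $[-\eta,\eta]$ for all $t\le1$ with probability at least $1-\delta$. Hence, with probability $1-O(\delta)$, this bound and the conclusion of Lemma 2 hold for all variables of the configuration, and $\mathcal G$ holds too. In that event, Lemma 3 shows that the walk outputs $x_i=\chi(\pi(Av_i))$ for each of these variables. Lemma 1 now gives the bound on the payoff.

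For a fixed vector $y$ we have $\mathbb E|M^{\mathsf T}y|^2\le2r|y|^2$. Since $\gamma$ is independent of $G$,
$$\mathbb E\int|h'|^2\le\frac{2r}{\tau}(3/\zeta)^{O(d)}=C_0r.\qquad∎$$

Theorem 2 follows by taking $\delta$ to be a small multiple of $\varepsilon$.

### 2.4 Removing the Drift

*Proof of Theorem 1.* Choose $\delta$ so that the error terms $O(\delta)$ are at most $\varepsilon/2$. Let $\mathcal E$ be the set of driving paths whose output has value at least $\alpha s-\beta-\varepsilon$. Let $\mathbb P$ and $\mathbb Q$ be the laws of $B$ and $B+h$. Under $\mathbb Q$ the value lies in $[0,1]$ and has mean at least $\alpha s-\beta-\varepsilon/2$. Hence $\mathbb Q(\mathcal E)\ge\varepsilon/2$.

For a fixed $h$, the Cameron–Martin theorem shows that the relative entropy of $B+h$ with respect to $B$ is $\frac12\int|h'|^2$. By convexity, $\mathrm{KL}(\mathbb Q\|\mathbb P)\le C_0r/2$. Data processing, applied to the indicator of $\mathcal E$, gives
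$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\frac{C_0r}{2}+\log2.$$
This proves part 1 with $C=(C_0+2)/\varepsilon$.

For part 2, take $D=\lceil\delta^{-3}\rceil$ and project $v_0$ along with the other vectors. By Chebyshev's inequality, the inner products in a given constraint change by at most $\delta/4$ with probability $1-O(\delta)$. After normalization the constraint is then a $\delta$-configuration. The remaining constraints cost $O(\delta)$ in expectation, since validity implies $\alpha s'-\beta\le1$ for the SDP value $s'$ of any constraint. We now repeat the entropy argument for the joint law of the projection and the path, with $r=D$.

Finally, discard the constraints whose payoff is identically zero. A uniformly random assignment then shows that OPT is at least a positive constant depending only on $\Lambda$. So the additive error can be made multiplicative. ∎

## 3 Limits of Slowdown via Forced Configurations

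### 3.1 Definitions and Basics

An algorithm in either class begins by drawing a common seed $\omega$. Given $\omega$, the variables draw independent *types*. The law of a type may depend on $\omega$, on the instance and on the bias, but it is the same for variables of equal bias. The Brownian motion $B$ is independent of these choices.

In an **adaptive slowdown**, the type is a starting point $X_i(0)\in[-1,1]$, and
$$dX_i=\varphi_i(t)\,w_i\cdot dB_t.$$
The $\varphi_i$ are any nonnegative predictable processes that keep $X$ in the cube.

In a **Markov diffusion**, the type consists of a starting point and two functions $a_i,\varphi_i$, and
$$dX_i=a_i(t,X_i)\,dt+\varphi_i(t,X_i)\,w_i\cdot dB_t$$
until $X_i$ reaches $\pm1$. The two functions are measurable. On each compact subset of $[0,\infty)\times(-1,1)$ they are bounded, and Lipschitz in the position.

In both cases the output consists of independent signs with means $X_i(\infty)=\limsup_tX_i(t)$. This also covers walks that are stopped early.

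### 3.2 From a Test to a CSP

Let $f:[-1,1]\times\mathbb R\to[-1,1]$ be continuous, with $f(-b,-y)=-f(b,y)$. The *$f$-rounding* draws a standard Gaussian vector $g$ and outputs independent signs with means $f(b_i,w_i\cdot g)$.

A *test* consists of such an $f$, an even function $Q:\{\pm1\}^\ell\to[-1,1]$, and a distribution $\mu$ on $\{\pm1\}^\ell$. We require that $\mu$ has dyadic probabilities, and that no two of its coordinates are always equal or always opposite. The *value* $\theta$ of the test is the expectation of $Q$ when the $f$-rounding is applied to vectors with the moments of $\mu$. We require $\theta>0$.

Write $\mu$ as the law of $Z(a)$, where $a$ is uniform in $\{\pm1\}^m$. A *block* consists of bits $z_1,\dots,z_\ell$, and of three bits $p_S,q_S,r_S$ for each nonempty $S\subseteq[m]$. Let $K$ be its length. Let $\mathcal A$ be the set of blocks such that, for some $a$ and all $S$,
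$$z=Z(a),\qquad p_S=\prod_{j\in S}a_j,\qquad p_Sq_Sr_S=1.$$
For any block, let $R$ be the average of $p_Sq_Sr_S$ over $S$. Under the uniform distribution on $\mathcal A$, the vector $z$ has law $\mu$, and each triple is unbiased and pairwise independent.

**Lemma 4.** *For every test there are $\kappa,t_0\in(0,\frac12]$ and a randomized rounding with the following property. Suppose that a block of literals has a local distribution $\nu$ with $\nu(\mathcal A)\ge1-t_0$. Then the function $T=R+\kappa Q(z)$ of the rounded block satisfies $\mathbb E\,T\ge\kappa\theta/2$.*

*Proof.* We mix two roundings. Both commute with negation, so we may speak of literals as if they were variables.

Let $\phi(b)=\operatorname{sgn}(b)\max(2|b|-1,0)$. The first rounding draws a Gaussian vector $g$ and picks one of the three rules
$$\tfrac12\big(b_i+\operatorname{sgn}(v_i\cdot g)\big),\qquad-\tfrac12b_i,\qquad\phi(b_i)$$
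uniformly at random. It outputs independent signs whose means are given by that rule. Let $R_1(\nu)$ be the expectation of $R$ under it.

Suppose that $\nu(\mathcal A)=1$, and consider a triple $p,q,r$ on distinct variables. Products of an odd number of hyperplane signs have mean zero, and the terms $b_pb_qb_r$ from the first two rules cancel. The expected product of the rounded triple is therefore
$$\frac1{12\pi}\sum_{\rm cyclic}b_p\arcsin(v_q\cdot v_r)+\frac13\phi(b_p)\phi(b_q)\phi(b_r).\tag{2}$$
Since $pqr=1$ under $\nu$, we have $v_q\cdot v_r=b_p$, and similarly for the other pairs. So the sum is nonnegative, and it vanishes only if all three biases do.

The last term of (2) is nonnegative too. If it is nonzero, each literal disagrees with the sign of its bias with probability below $\frac14$. Some assignment in the support then agrees with all three signs, so their product is $1$.

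If the triple repeats a variable, its product reduces to a single literal. That literal has bias $1$, and its rounded mean is $\frac13$.

Thus $R_1(\nu)\ge0$, and $R_1(\nu)=0$ forces every $p_S$ to be unbiased. In that case $a$ is uniform, $z$ has law $\mu$, and the literals of $z$ lie on distinct variables.

The second rounding is the $f$-rounding, with all outputs multiplied by one uniformly random sign. Under it $\mathbb E R=0$, because $R$ is odd. Let $Q_2(\nu)$ be the expectation of $Q$ under it. Since $Q$ is even, the conditions $\nu(\mathcal A)=1$ and $R_1(\nu)=0$ imply $Q_2(\nu)=\theta$.

There are finitely many patterns of repeated variables. For each of them the possible $\nu$ form a compact set, on which $R_1$ and $Q_2$ are continuous. So there is $r_0\in(0,1]$ such that, whenever $\nu(\mathcal A)=1$, either $Q_2>3\theta/4$ or $R_1\ge r_0$.

Use the first rounding with probability $\theta/8$ and the second otherwise, and set $\kappa=\theta r_0/16$. Then
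$$\mathbb E\,T\ge\tfrac\theta8(R_1-\kappa)+\big(1-\tfrac\theta8\big)\kappa Q_2.$$
The right side is at least $17\kappa\theta/32$ in the first case, and at least $\kappa$ in the second. Both exceed $\kappa\theta/2$. By compactness again, the bound $\kappa\theta/2$ persists when $\nu(\mathcal A)\ge1-t_0$, for some $t_0>0$. ∎

We now amplify. For $N$ blocks, let $\overline T$ be the average of $T$ over the blocks, and define the payoff
$$P_N=\begin{cases}1&\text{if all blocks lie in }\mathcal A,\\ \frac12&\text{otherwise, if }\overline T\ge\kappa\theta/4,\\ 0&\text{in the remaining case.}\end{cases}$$
In the first case $\overline T\ge1-\kappa$. So $P_N>0$ exactly when $\overline T\ge\kappa\theta/4$.

If a constraint has SDP value at least $1-t_0/2$, then all its blocks lie in $\mathcal A$ with probability at least $1-t_0$. Since $\overline T\le2$, the rounding of Lemma 4 then achieves
$$\Pr[P_N\ge\tfrac12]\ge\kappa\theta/8,\tag{3}$$
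a bound that does not depend on $N$.

The *hard instance* has one constraint $P_N$ for each pattern $\sigma\in\{\pm1\}^{KN}$ of negations. The constraints have equal weights and disjoint variables. Consider the random assignment in which the blocks of literals are independent and uniform on $\mathcal A$. Its moments define an SDP solution of value $1$, in which the vectors $w_i$ of different blocks are orthogonal.

In the rest of the section, probabilities include a uniformly random choice of constraint. The negations $\sigma_i$ are thus independent uniform signs, and the Gram matrix of the literals does not depend on them.

### 3.3 Adaptive Slowdown

**Lemma 5.** *There is a test such that, on its hard instance, every adaptive slowdown has $\Pr[P_N>0]=O(1/N)$, with an absolute constant.*

*Proof.* Under $\mu$, let $(z_1,z_2)$ equal $(1,1)$, $(1,-1)$ and $(-1,1)$ with probabilities $\frac12,\frac14,\frac14$. Let $z_3$ and $z_4$ have mean $\frac12$ and be independent of each other and of $(z_1,z_2)$. All four biases are $\frac12$, and the only nonzero covariance is $\mathrm{Cov}(z_1,z_2)=-\frac14$. Take
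$$Q=\tfrac12(z_1z_2-z_3z_4),\qquad f(b,y)=b\cos y.$$
The value of this test is $\theta=\frac18e^{-3/4}(\cosh\frac14-1)>0$.

Let $Y_i=\sigma_iX_i$ be the position of literal $i$, and extend $T$ multilinearly. Within each parity triple the covariations vanish, and so does that of $z_3$ and $z_4$. The covariation of $z_1$ and $z_2$ is nonincreasing, because the speeds are nonnegative. Itô's formula therefore gives, for a block with output $y$,
$$T(y)\le T(Y(0))+\sum_i\int_0^\infty\partial_iT(Y)\,dY_i+\big(T(y)-T(Y(\infty))\big).\tag{4}$$

We claim that each of the three terms has mean zero, is uncorrelated across blocks, and is bounded in $L^2$.

- Given $\omega$, the $Y_i(0)$ are independent. Because of the random negations, their means are one odd function of the literals' biases. So $T(Y(0))$ has conditional mean zero and is conditionally independent across blocks. It is bounded by $2$.
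- The stochastic integrals of different blocks have zero covariation. Since $|\partial_iT|\le1$ and each $Y_i$ has expected quadratic variation at most $1$, the second term has $L^2$ norm at most $K$.
- Given $Y(\infty)$, the third terms are independent, have mean zero, and are bounded by $4$.

Averaging (4) over the blocks bounds $\overline T$ by a random variable of $L^2$ norm at most $(K+6)/\sqrt N$. Chebyshev's inequality completes the proof. ∎

### 3.4 Markov Diffusions

Let $W$ be a standard one-dimensional Brownian motion. Call a functional $F(W)\in[-1,1]$ *ordered* if it has the following property. For every time $t$ and almost every two paths up to $t$, if both are continued with the same fresh increments, then the difference of the two values of $F$ is either almost surely nonnegative or almost surely nonpositive.

The final position of a Markov diffusion of fixed type is ordered. Indeed, by pathwise uniqueness, two solutions with the same noise coincide once they meet. If $F$ is ordered, then so is $-F(-W)$.

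**Lemma 6.** *Let $F$ be ordered, and let $L$ be a Wiener integral of $W$ with variance $s^2>0$. For every real $\xi$ and every integer $m\ge1$,*
$$|\mathbb E[F\sin(\xi L)]|\le\frac2{\sqrt m}+\exp\Big(-\frac{\xi^2s^2}{2m}\Big).$$

*Proof.* Choose $0=t_0<\dots<t_m=\infty$ so that each interval contributes variance $s^2/m$ to $L$. Let $M_j$ be the conditional expectation of $F$ given the path up to $t_j$. Since $\sum_j\mathbb E(M_j-M_{j-1})^2\le1$, some $j$ has $\mathbb E|M_j-M_{j-1}|\le1/\sqrt m$.

Resample the increments of $W$ on the $j$th interval, and let $F'$ and $M_j'$ be the new values. Given both paths up to $t_j$, the difference $F-F'$ does not change sign. Hence
$$\mathbb E|F-F'|=\mathbb E|M_j-M_j'|\le2/\sqrt m.$$
On the other hand, $F'$ does not depend on the original increments in that interval. Averaging over them gives $|\mathbb E[F'\sin(\xi L)]|\le\exp(-\xi^2s^2/2m)$. ∎

A constraint cannot observe a Wiener integral directly. It can, however, estimate one from many weakly correlated variables.

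**Lemma 7.** *There is a test such that, on its hard instance, every Markov diffusion has $\Pr[P_N>0]=O(1/N)$, with an absolute constant.*

*Proof.* We fix the parameters $\xi,\rho,J$ below. Under $\mu$, let $z_0$ be uniform. Given $z_0$, let $z_1,\dots,z_J$ be independent with mean $\rho z_0$. Put
$$\psi(y)=\sin y\,\cos\xi y,\qquad Q=z_0\,\psi\Big(\frac1{\rho J}\sum_{j=1}^Jz_j\Big).$$
The Brownian motions of these literals can be written as $W_0$ and $W_j=\rho W_0+\sqrt{1-\rho^2}\,W_j'$, where $W_0,W_1',\dots,W_J'$ are independent.

Suppose that the literals are rounded independently with means $H(W_j)$, where $H$ is an odd functional. Let $H=H_1+H_3+\cdots$ be its Wiener chaos expansion. Then $L=H_1(W_0)$ is a Wiener integral. By Mehler's formula, $\mathbb E[H(W_j)\mid W_0]=\sum_l\rho^lH_l(W_0)$ for $j\ge1$. So the argument of $\psi$ in $Q$ is within $\rho^2+1/(\rho\sqrt J)$ of $L$ in mean square norm. As $\psi$ is $(\xi+1)$-Lipschitz,
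$$\big|\mathbb E\,Q-\mathbb E[H(W_0)\psi(L)]\big|\le(\xi+1)\Big(\rho^2+\frac1{\rho\sqrt J}\Big).\tag{5}$$

*The value of the test.* Let $g$ be a standard Gaussian. Take $f(b,y)=c_\xi\sin y+\frac14\psi(y/10)$, where $c_\xi$ is chosen so that $\mathbb E[gf(0,g)]=\frac1{10}$. By the Riemann–Lebesgue lemma, $c_\xi\to\sqrt e/10$ as $\xi\to\infty$. So $|f|\le1$ for large $\xi$. The $f$-rounding corresponds to $H(W)=f(0,W(1))$ and $L=W_0(1)/10$. The same lemma gives
$$\mathbb E[H(W_0)\psi(L)]\to\theta_0:=\tfrac18\,\mathbb E\sin^2(g/10)>0.$$

*The value of a diffusion.* Fix $\omega$. All biases are zero. So the literals are rounded independently with means $H(W_j)$, where $H(W)$ is the average of $\sigma F(\sigma W)$ over a uniform sign $\sigma$ and the final position $F$ of a random type. Thus $H$ is odd, and is an average of ordered functionals.

Let $s^2$ be the variance of $L$. If $s\le\xi^{-1/2}$, then $|\mathbb E[H\psi(L)]|\le\xi^{-1/2}$, because $|\psi(y)|\le|y|$. Otherwise, write $2\psi(y)=\sin((\xi+1)y)-\sin((\xi-1)y)$ and apply Lemma 6 with $m=\lceil\sqrt\xi\,\rceil$. In both cases $\mathbb E[H\psi(L)]\to0$ as $\xi\to\infty$, uniformly over diffusions and seeds.

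*Conclusion.* Choose $\xi$ large, then a small dyadic $\rho$, and then $J$ large. By (5), the test has value $\theta\ge\theta_0/2$, while every diffusion has $\mathbb E[Q\mid\omega]\le\theta_0/16\le\theta/8$.

Given $\omega$, the three outputs in a parity triple are independent and unbiased. Hence $\mathbb E[T\mid\omega]\le\kappa\theta/8$. The blocks are independent given $\omega$, and Chebyshev's inequality completes the proof. ∎

### 3.5 Proof of Theorem 3

Let $\Lambda$ be the signed CSP whose two payoffs are the functions $P_N$ built from the tests of Lemmas 5 and 7. Let $t_0$ be the smaller of the two constants from Lemma 4, and choose one of the two roundings of that lemma at random. By (3), there is an absolute constant $p_0>0$ such that each constraint of SDP value at least $1-t_0/2$ receives payoff at least $\frac12$ with probability at least $p_0$.

A constraint of any SDP value $s$ therefore has expected payoff at least
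$$\frac{p_0}2\Big(1-\frac{2(1-s)}{t_0}\Big).$$
This gives a valid pair with $\alpha-\beta=p_0/2$. By Theorem 1, the repeated walk achieves value $p_0/4$ on satisfiable instances. By Lemmas 5 and 7, both classes have expected value $O(1/N)$ on their hard instances. This proves part 1.

For part 2, let $a=\frac12-\frac{t_0}4$, and replace each payoff $P_N$ by $\max(P_N,a)$. A constraint of SDP value $s<1-t_0/2$ always receives at least $a\ge s/2$. If $s\ge1-t_0/2$, then all blocks still lie in $\mathcal A$ with probability at least $1-t_0$, so the expected payoff is at least $a+p_0t_0/4$. Hence the new CSP has integrality ratio at least $a+p_0t_0/4$.

The hard instances have $\mathrm{OPT}=1$, and on them the two classes achieve only $a+O(1/N)$. Taking $N$ large proves both parts with $c=p_0t_0/8$. ∎

**Remark.** All biases vanish in the hard instance of Lemma 7. There the basic walk is a Markov diffusion. So is the $(n+1)$-dimensional walk of [1], whose extra coordinate is an independent global sign that can be put in the seed.

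Now take $m$ independent copies of this instance for the CSP of part 2. The dimension is $r=O(m)$, and the basic walk treats the copies independently. By Hoeffding's inequality, it reaches value $\alpha(\Lambda)-c/2$ with probability $e^{-\Omega(r)}$. The dependence on $r$ in Theorem 1 is therefore tight.

## 4 Extensions

### 4.1 Signed Speeds with Memory

Theorem 3 allows memory or changes of sign, but not both. With both, one run without drift is optimal. This parallels the statement about the Grothendieck constant in [6].

To see it, let the seed be $(\chi,\lambda)$ from Lemma 1, with $\chi$ extended arbitrarily to the whole lattice. Take the rows of $G$ to be the increments of $B$ over $d$ consecutive intervals of length $1/d$. Then $x_i=\chi(\pi(Av_i))$ is a function of the seed, the bias $b_i$ and the path of $w_i\cdot B$.

Let $X_i(t)$ be the conditional expectation of $x_i$ given the seed and this path up to time $t$. It starts at a point determined by the seed and the bias, stays in $[-1,1]$, and ends at $x_i$. By the Itô representation theorem, $dX_i=\varphi_i(t)\,w_i\cdot dB_t$ for some predictable $\varphi_i$. This walk has the guarantee of Lemma 1.

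### 4.2 Max-2SAT from the Marginals

If the walk must start at the marginals, as it does for Max-2SAT in [1], then slowdown already falls short on that problem.

For $0<\rho<1$, let $\Gamma(p,q)$ be the probability that two $\rho$-correlated standard Gaussians lie below their $p$- and $q$-quantiles. Mossel and Neeman [12] observed that
$$\begin{pmatrix}\Gamma_{pp}&\rho\Gamma_{pq}\\ \rho\Gamma_{pq}&\Gamma_{qq}\end{pmatrix}$$
is negative semidefinite on $(0,1)^2$. Consider two literals whose vectors $w$ have correlation $\rho$, and rescale their positions to $[\epsilon,1-\epsilon]$. By Itô's formula, $\Gamma$ of these positions is a supermartingale under every adaptive slowdown. Letting $\epsilon\to0$, we find that literals with marginals $p$ and $q$ are both true with probability at most $\Gamma(p,q)$.

Now take a clause $x\vee y$ whose local distribution makes each variable true with probability $p<\frac12$, and never both. Its SDP value is $2p$, and the literals $x$ and $\bar y$ have correlation $\rho=p/(1-p)$. So it is satisfied with probability at most $p+\Gamma(p,1-p)$. This is the configuration used by Austrin and Stanković [2], and at $p=0.365$ the ratio evaluates numerically to about $0.929$.

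The value $0.929$ found in [1] is thus, to that precision, the best clause-by-clause guarantee of any slowdown from the marginals. Theorems 1 and 2 approach the optimal ratio, which is about $0.940$ [10].

## References

[1] S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz and M. Singh. Sticky Brownian rounding and its applications to constraint satisfaction problems. arXiv:1812.07769.

[2] P. Austrin and A. Stanković. Global cardinality constraints make approximating some Max-2-CSPs harder. APPROX 2019.

[3] J. Brakensiek, N. Huang, A. Potechin and U. Zwick. On the mysteries of MAX NAE-SAT. arXiv:2009.10677.

[4] J. Brakensiek, N. Huang, A. Potechin and U. Zwick. Separating MAX 2-AND, MAX DI-CUT and MAX CUT. arXiv:2212.11191.

[5] K. L. Chang and A. Newman. Rounding semidefinite programs for large-domain problems via Brownian motion. arXiv:1812.03572.

[6] R. Eldan and A. Naor. Krivine diffusions attain the Goemans–Williamson approximation ratio. arXiv:1906.10615.

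[7] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.

[8] G. Hast. *Beating a Random Assignment*. PhD thesis, KTH, 2005.

[9] S. Khot, M. Tulsiani and P. Worah. A characterization of strong approximation resistance. STOC 2014.

[10] M. Lewin, D. Livnat and U. Zwick. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. IPCO 2002.

[11] R. Meka and D. Zuckerman. Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.* 42, 2013.

[12] E. Mossel and J. Neeman. Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17, 2015.

[13] A. Naor and O. Regev. Krivine schemes are optimal. *Proc. Amer. Math. Soc.* 142, 2014.

[14] OpenAI. The Unique Games Theorem. Preprint, September 2026.

[15] A. Potechin. On the approximation resistance of balanced linear threshold functions. arXiv:1807.04421.

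[16] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[17] P. Raghavendra and D. Steurer. How to round any CSP. FOCS 2009.

[18] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

## A Omitted Proofs from Section 2

*Proof of Lemma 1.* There are finitely many colorings. By the minimax theorem, it suffices to find, for each finitely supported distribution on $\delta$-configurations, one coloring that meets the bound on average. Fix such a distribution, and let $\bar s$ be its average value.

We define an instance $\mathcal I$ whose variables are the points of $\mathcal N$. In the signed case, $-y$ is the negation of $y$. Sample a configuration, $G$ and $\lambda$, conditioned on $\mathcal G$. Output the constraint of the configuration with each variable $i$ replaced by $y_i=\pi(Av_i)$. On $\mathcal G$ we have $|y_i-Av_i|=O(\delta)$, so $y_i\in\mathcal N$.

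We claim that $\mathrm{SDP}(\mathcal I)\ge\bar s-O(\delta)$. Let $e_0=Av_0$ be the first basis vector. For a parameter $\eta$, define the unit vectors
$$V_0=\sqrt{1-\eta}\,e_0+\sqrt\eta\,f_0,\qquad V_y=\sqrt{1-\eta}\,\frac y{|y|}+\sqrt\eta\,f_y.$$
Here $f_0$ and the $f_y$ are new orthonormal directions, except that $f_{-y}=-f_y$ in the signed case.

Consider a sampled constraint with distribution $\nu$. If $y_i=\pm y_j$, then $x_i=\pm x_j$ with probability $1-O(\delta)$ under $\nu$. Keep one representative from each group of merged variables. This gives a distribution $\nu'$ on the $m\le k$ variables of the new constraint. Its payoff is within $O(\delta)$ of that of $\nu$.

For distinct indices $a,b$ among $0$ and these variables, put
$$E_{ab}=V_a\cdot V_b-(1-\eta)\,\mathbb E_{\nu'}[x_ax_b].$$
Then $E_{ab}=O(\delta)$, uniformly in $\eta$. So we can fix $\eta=O(\delta)$ such that $\sum_{a<b}|E_{ab}|\le\eta$ for all sampled constraints. The function
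$$\nu''(x)=(1-\eta)\nu'(x)+2^{-m}\Big(\eta+\sum_{a<b}E_{ab}x_ax_b\Big)$$
is then a probability distribution. It satisfies (1) exactly for the vectors $V$, and it loses $O(\delta)$ in payoff. If a constraint arises in several ways, we average these distributions. Conditioning on $\mathcal G$ changes the average value by $O(\delta)$, and the claim follows.

Since $(\alpha,\beta)$ is valid, some coloring has value at least $\alpha\bar s-\beta-O(\delta)$ on $\mathcal I$. Removing the conditioning costs another $O(\delta)$. ∎

*Proof of Lemma 2.* Consider one coordinate $y$ of $z$. If $|y|\le\Delta/8$, then this coordinate is rounded to zero throughout the ball. Otherwise $\lambda y$ is uniform on an interval of length $l\ge\delta\Delta/8$. Its rounding can change within the ball only if $\lambda y$ is within $2\zeta$ of $\Delta(\mathbb Z+\frac12)$. This has probability at most
$$\frac{4\zeta(l/\Delta+2)}{l}=O\Big(\frac\zeta{\delta\Delta}\Big)=O\Big(\frac\delta{d+1}\Big).$$
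A union bound over the $d+1$ coordinates completes the proof. ∎
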